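\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lm}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\G}{\mathrm{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ph}{\varphi}
\newcommand{\GA}{\Gamma}
\newcommand{\To}{\Rightarrow}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\RULE}[3]{\dfrac{#1}{#2}\,(\text{#3})}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\Emp}{\mathsf{Empty}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\NN}{\mathsf{N}}

\title{The Decision Problem for Constructive LTL\\ and the Constructive Monadic Theory of Order}
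\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decision problem for temporal and monadic statements about binary sequences is studied in every theory between elementary intuitionistic analysis and IZF with dependent choice, assuming that ZF is consistent. All these theories are shown to prove the same weak monadic statements about the order of the natural numbers with free sequence variables, and the set of these statements is shown to be decidable. Its until-free temporal part is 2EXPTIME-complete and is axiomatized by a single-succedent sequent calculus with excluded middle for variables only, using either infinitary rules or induction. Furthermore, a single consequence of the limited principle of omniscience is constructed whose addition to any of these theories makes the until-free part undecidable. Hence implication between temporal principles is undecidable over these theories, and so is monadic provability with quantifiers over sequences.
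\end{abstract}

\section{Introduction}

The proof theory of linear-time temporal logic (LTL) has been developed both with infinitary rules \cite{Kawai} and with induction rules \cite{BM}, and finitizations of the infinitary rules have been investigated \cite{BS,BN}. Kamide and Negri \cite{KN} gave a single-succedent sequent calculus SLT$_\omega$ and a matching natural deduction system for until-free LTL, and later treated the intuitionistic variant as well \cite{KN2}. The only classical ingredient of SLT$_\omega$ is the rule
\[
\RULE{\X^i\neg\al,\GA\To\ga\qquad \X^i\al,\GA\To\ga}{\GA\To\ga}{ex-middle},
\]
a temporal form of a rule of von Plato. In propositional logic, von Plato's rule can be restricted to variables without loss \cite{NP}. This restriction is what controls the formulas in a derivation, since the unrestricted rule simulates cut.

In temporal logic the restriction produces a different logic. A variable now stands for a binary sequence, each of whose terms can be inspected, while statements about the whole sequence remain undecided. This is the position of constructive mathematics, and several of its standard unprovable principles \cite{Diener} are until-free formulas. For example,
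\[
\F p\lor\G\neg p,\qquad \neg(\F p\land\F q)\to\neg\F p\lor\neg\F q,\qquad \neg\neg\F p\to\F p,\qquad \G\F p\lor\G\F\neg p
\]
express the limited principle of omniscience (LPO), its lesser form, Markov's principle, and the infinite pigeonhole principle. Two questions arise. Can one decide whether such a principle has a constructive proof? Can one decide whether one such principle constructively implies another?

Classically, both questions are settled by B\"uchi's decision procedure for the monadic theory of $(\omega,<)$ \cite{Buchi62}. Lichter and Smolka \cite{LS} showed that the complementation of automata used in this procedure is equivalent to a non-constructive Ramsey principle. Pradic and Riba \cite{PR} introduced an intuitionistic monadic system for synthesis, whose connectives are $\land$, $\neg$ and $\exists$. Individual temporal properties of streams were compared constructively by Bezem, Nakata and Uustalu \cite{BNU}, and decision problems for elementary intuitionistic theories were studied by Smory\'nski \cite{Smo}. Intuitionistic temporal logics without excluded middle for variables have Kripke and topological semantics \cite{BBDF,BDFK}, and the logic of expanding posets is decidable \cite{BBDF}. These results do not answer either question.

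In this study, we answer the first question positively and the second negatively. A \emph{constructive theory} is any theory between elementary intuitionistic analysis EL and intuitionistic set theory with dependent choice, IZF+DC. We assume throughout that ZF is consistent. The results are as follows.
\begin{enumerate}
\item All constructive theories prove the same first-order and weak monadic statements about $(\omega,<)$ with free variables for binary sequences, and the set of these statements is decidable (Theorem~\ref{thm-ws1s}). There is no restriction on the nesting of implications and quantifiers.
\item The until-free statements in this set are the theorems of SLT$_\omega$ with (ex-middle) restricted to variables, and the infinitary rules can be replaced by induction (Theorem~\ref{thm-equiv}). This logic is 2EXPTIME-complete (Theorem~\ref{thm-2exp}), whereas classical LTL is PSPACE-complete \cite{SC}.
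\item There is one until-free principle, implied by LPO, whose until-free consequences are undecidable over every constructive theory (Theorem~\ref{thm-undec}). Thus decidability in 1 is lost as soon as one hypothesis may be universally quantified over sequences.
\end{enumerate}

For the positive results we use derivatives in the sense of Brzozowski \cite{Brz}, known in classical LTL as formula progression \cite{BK}. A formula has finitely many derivatives even up to intuitionistic propositional equivalence, and this suffices for a Beth-style completeness proof. The lower bound adapts the monotonic automata used for intuitionistic proof search \cite{SDB} by adding a reset instruction. For the negative result we combine the simulation of counter machines in Kripke frames \cite[Chapter~16]{CZ} with topological models built from ultrafilters. Ultrafilter constructions were used by Hendtlass and Lubarsky \cite{HL} to separate omniscience principles.

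\section{Sequent calculi and semantics}

\emph{Until-free formulas} are built from propositional variables and $\bot$ by $\to$, $\land$, $\lor$, $\X$, $\G$ and $\F$. We put $\neg\al\equiv\al\to\bot$ and $\top\equiv\neg\bot$, and $\X^i$ denotes $i$ iterations of $\X$. A \emph{sequent} $\GA\To\ga$ consists of a finite set of formulas and a formula. Its \emph{formula} is $\bigwedge\GA\to\ga$.

\begin{df}[ALT$_\omega$]
The initial sequents of ALT$_\omega$ are $\al,\GA\To\al$ and $\X^i\bot,\GA\To\ga$. Its structural rules are cut and left weakening. It has the rules of LJ for $\to$, $\land$ and $\lor$, with a common prefix $\X^i$ on the principal formula and its components. The remaining rules are the following, where $p$ is a variable:
{\small
\[
\RULE{\X^i\neg p,\GA\To\ga\qquad \X^ip,\GA\To\ga}{\GA\To\ga}{ex-middle-at}
\]
\[
\RULE{\X^{i+k}\al,\GA\To\ga}{\X^i\G\al,\GA\To\ga}{Gleft}\qquad
\RULE{\{\GA\To\X^{i+j}\al\}_{j\in\omega}}{\GA\To\X^i\G\al}{Gright}
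\]
\[
\RULE{\{\X^{i+j}\al,\GA\To\ga\}_{j\in\omega}}{\X^i\F\al,\GA\To\ga}{Fleft}\qquad
\RULE{\GA\To\X^{i+k}\al}{\GA\To\X^i\F\al}{Fright}.
\]}
\end{df}

Apart from the restriction on excluded middle, this is SLT$_\omega$ with $\bot$ in place of the empty succedent.

\begin{df}[ALT]
The finitary calculus ALT is obtained by replacing (Gright) and (Fleft) with the initial sequents $\X^i\G\al\To\X^{i+1}\G\al$ and $\X^{i+1}\F\al\To\X^i\F\al$ and the rules
{\small
\[
\RULE{\be\To\al\qquad\be\To\X\be}{\X^i\be\To\X^i\G\al}{Gind}\qquad
\RULE{\al\To\be\qquad\X\be\To\be}{\X^i\F\al\To\X^i\be}{Find}.
\]}
\end{df}

\begin{prop}\label{prop-basic}
In both calculi, if $\GA\To\ga$ is derivable, then so is $\X\GA\To\X\ga$. Every sequent derivable in {\rm ALT} is derivable in {\rm ALT$_\omega$}. In {\rm ALT}, the operator $\X$ provably commutes with the connectives, and $\G\al\leftrightarrow\al\land\X\G\al$ and $\F\al\leftrightarrow\al\lor\X\F\al$ are provable.
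\end{prop}
\begin{proof}
The first claim is proved by induction on derivations. With cut, it turns the premises of (Gind) and (Find) into those of (Gright) and (Fleft). The new initial sequents follow from the four temporal rules of ALT$_\omega$. Commutation follows from the prefixed LJ rules. For the equivalences, use (Gind) with $\be\equiv\al\land\X\G\al$ and (Find) with $\be\equiv\al\lor\X\F\al$.
\end{proof}

Next, we extend the language so that the monadic theory can be treated by the same proof. Fix a finite set $P$ of variables, and let $\Sigma$ be its power set. A letter $a\in\Sigma$ is identified with the formula $\bigwedge_{p\in a}p\land\bigwedge_{p\in P\setminus a}\neg p$. For a finite or infinite word $u$, we write $u[i,j)$ for $u(i)\cdots u(j-1)$. The empty word is $\varepsilon$, and $u^{-1}L=\{v\mid uv\in L\}$ is a \emph{quotient} of $L$.

\begin{df}
\emph{Extended formulas} are built from $P$ as above, with operators $\G_L$ and $\F_L$ for every regular language $L\subseteq\Sigma^*$. We identify $\G$ and $\F$ with $\G_{\Sigma^*}$ and $\F_{\Sigma^*}$. Let $f$ be a variable for a sequence in $\Sigma^\omega$, that is, for a tuple of binary sequences. The arithmetical formula $\al^*(t)$ is defined by commuting with $\bot$ and the connectives and by
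\begin{align*}
p^*(t)&\equiv p\in f(t), & (\G_L\al)^*(t)&\equiv\forall s\ge t\,(f[t,s)\in L\to\al^*(s)),\\
(\X\al)^*(t)&\equiv\al^*(t+1), & (\F_L\al)^*(t)&\equiv\exists s\ge t\,(f[t,s)\in L\land\al^*(s)).
\end{align*}
Here membership in $L$ is expressed by running the minimal automaton of $L$. The sentence $[\al]\equiv\forall f\,\al^*(0)$ is the \emph{principle} expressed by $\al$.
\end{df}

The theory EL is Heyting arithmetic with function variables, primitive recursion, full induction and quantifier-free number choice \cite{TvD}. A theory is \emph{constructive} if, in the language of EL under its usual interpretation, it proves all theorems of EL and only theorems of IZF+DC. Examples are EL, CZF and IZF, the last two with or without DC.

\begin{df}
A \emph{model} is a topological space $Y$ with a continuous map $\xi:Y\to\Sigma^\omega$. Open sets $\val{\al}_i$, for $i\in\omega$, are defined by interpreting $\bot,\land,\lor$ as $\emptyset,\cap,\cup$ and putting
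\begin{align*}
\val{p}_i&=\{y\mid p\in\xi(y)(i)\},\qquad \val{\X\al}_i=\val{\al}_{i+1},\\
\val{\al\to\be}_i&=\Int\bigl((Y\setminus\val{\al}_i)\cup\val{\be}_i\bigr),\\
\val{\G_L\al}_i&=\Int\{y\mid y\in\val{\al}_j\text{ for all $j\ge i$ with }\xi(y)[i,j)\in L\},\\
\val{\F_L\al}_i&=\{y\mid y\in\val{\al}_j\text{ for some $j\ge i$ with }\xi(y)[i,j)\in L\}.
\end{align*}
We say that $\al$ \emph{holds at} $(y,i)$ if $y\in\val{\al}_i$. It is \emph{valid} if $\val{\al}_0=Y$ in every model. A space is \emph{partitionable} if it has a basis such that every open cover of a basic set is refined by a partition of that set into basic sets.
\end{df}

Every subspace of the Baire space $\omega^\omega$ is partitionable. Indeed, the traces of cylinders form a basis, and a cover of one of them is refined by the maximal subcylinders whose traces lie in a member of the cover. We use the following standard facts on Heyting-valued models \cite{Grayson,FH,TvD}.

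\begin{prop}\label{prop-hv}
The Heyting-valued universe over the open sets of a space $Y$ satisfies {\rm IZF}. Its elements of $\Sigma^\omega$ over an open set $U$ correspond to the continuous maps $\xi:U\to\Sigma^\omega$, and for such an element the value of $\al^*(i)$ within $U$ is $\val{\al}_i$. If $Y$ is partitionable, then the universe satisfies {\rm DC}.
\end{prop}

The last statement has the usual proof. One partitions a basic set into pieces on which a first witness is fixed, repeats this in each piece, and glues the $n$th witnesses along the $n$th partition. The consistency of ZF is needed only to infer unprovability from these models.

\section{Equivalence and decidability}

In this section, formulas are extended formulas. Variables and formulas beginning with a temporal operator are called \emph{prime}. Intuitionistic propositional logic IPC is applied to formulas by treating prime formulas as atoms, and $\approx$ denotes equivalence in IPC.

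\begin{df}[Derivatives]
For $a\in\Sigma$, the map $\partial_a$ commutes with $\bot$ and the connectives. It sends $p$ to $\top$ if $p\in a$ and to $\bot$ otherwise, and it sends $\X\al$ to $\al$. If $\varepsilon\in L$, then
\[
\partial_a\G_L\al\equiv\partial_a\al\land\G_{a^{-1}L}\al,\qquad
\partial_a\F_L\al\equiv\partial_a\al\lor\F_{a^{-1}L}\al.
\]
If $\varepsilon\notin L$, the component $\partial_a\al$ is omitted. We put $\partial_\varepsilon\al\equiv\al$ and $\partial_{ua}\al\equiv\partial_a\partial_u\al$.
\end{df}

Each $\partial_u$ is a substitution for prime formulas, and therefore respects $\approx$.

\begin{lm}\label{lm-finite}
For every $\al$, the set $\{\partial_u\al\mid u\in\Sigma^*\}$ is finite modulo $\approx$, and representatives can be computed.
\end{lm}
\begin{proof}
By induction on $\al$. The cases of variables, connectives and $\X$ are immediate. Induction on $u$ gives
\[
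\partial_u\G_L\al\approx\G_{u^{-1}L}\al\land\bigwedge\{\partial_v\al\mid u=u'v,\ u'\in L,\ v\ne\varepsilon\}.
\]
There are finitely many quotients of $L$ and finitely many sets of classes of derivatives of $\al$. The case of $\F_L$ is the same with disjunctions. To compute representatives, apply the maps $\partial_a$ until no new class appears.
\end{proof}

\begin{df}[DLT]
Formulas in DLT are taken modulo $\approx$. The rule (prop) infers a sequent from at most two premises whenever its formula follows in IPC from their formulas. The other rules are
{\small
\[
\RULE{\{\partial_a\GA\To\partial_a\ga\}_{a\in\Sigma}}{\GA\To\ga}{step}\quad
\RULE{\{\partial_v\GA\To\al\}_{v\in L}}{\GA\To\G_L\al}{G$\partial$}\quad
\RULE{\{\al,\partial_v\GA\To\partial_v\ga\}_{v\in L}}{\F_L\al,\GA\To\ga}{F$\partial$}.
\]}%
By Lemma~\ref{lm-finite}, each instance has finitely many distinct premises.
\end{df}

\begin{lm}\label{lm-sound}
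If {\rm DLT} derives $\GA\To\ga$, then {\rm EL} proves $\forall f\,\forall t\,(\bigwedge\GA\to\ga)^*(t)$. If the derivation contains only until-free formulas, then {\rm ALT} derives $\GA\To\ga$.
\end{lm}
\begin{proof}
We treat both claims together, reading a sequent in EL as in the statement. The formula $\bigvee_{a\in\Sigma}a$ is provable, and induction on $\al$ shows that
\begin{equation}\label{eq-der}
a\To\al\leftrightarrow\X\partial_a\al
\end{equation}
is provable. For $\G_L$ and $\F_L$ this uses the case distinction $s=t$ or $s>t$ in EL, and Proposition~\ref{prop-basic} in ALT.

We proceed by induction on the derivation. The case of (prop) is immediate. For (step), prefix $\X$ to the premises and use \eqref{eq-der} to obtain $a,\GA\To\ga$ for every $a$.

For (G$\partial$), define for each quotient $K$ of $L$ the finite disjunction $\be_K\equiv\bigvee\{\bigwedge\partial_v\GA\mid v^{-1}L=K\}$. By \eqref{eq-der} and the premises, we have
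\[
\GA\To\be_L,\qquad a,\be_K\To\X\be_{a^{-1}K},\qquad \be_K\To\al\ \text{ if }\varepsilon\in K.
\]
Assume $\GA$ at time $t$. Induction on $s\ge t$ gives $\be_K^*(s)$ for $K=f[t,s)^{-1}L$, and the conclusion follows.

For (F$\partial$), put $\be_K\equiv\bigwedge\{\partial_v(\bigwedge\GA\to\ga)\mid v^{-1}L=K\}$. Then we have
\[
\al\To\be_K\ \text{ if }\varepsilon\in K,\qquad a,\X\be_{a^{-1}K}\To\be_K,\qquad \be_L,\GA\To\ga.
\]
Downward induction from a witness $s$ of $(\F_L\al)^*(t)$ gives $\be_L^*(t)$, and the conclusion follows. When $L=\Sigma^*$ there is only one quotient, and the two inductions are instances of (Gind) and (Find).
\end{proof}

Next, we prove completeness. Fix a formula $\ph$. Let $\mathrm{Cl}(\ph)$ be the least set that contains $\ph$ and $\bot$ and is closed under subformulas and under replacing an outermost index $L$ by a quotient of $L$. This set is finite.

\begin{df}
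A \emph{dated formula} is a pair $i{:}\psi$ with $i\in\omega$ and $\psi\in\mathrm{Cl}(\ph)$. For a word $u$ with $|u|\ge i$, put $(i{:}\psi)/u\equiv\partial_{u[i,|u|)}\psi$. Below, $s$ is a dated formula and $\Delta$ is a finite set of them. A \emph{$\ph$-sequent} is a sequent $\Delta/u\To s/u$, where all dates are at most $|u|$. Let $\mathcal T$ be the set of sequents having a DLT derivation that consists of $\ph$-sequents. We write $u;\Delta\rhd s$ if $\Delta/u'\To s/u'$ belongs to $\mathcal T$ for all sufficiently long extensions $u'$ of $u$.
\end{df}

Note that $\partial_a(s/u)\equiv s/ua$. Hence, by (step), $u;\Delta\rhd s$ implies that $\Delta/u'\To s/u'$ belongs to $\mathcal T$ for \emph{every} extension $u'$ of $u$ for which it is defined.

\begin{lm}\label{lm-rules}
The relation $\rhd$ has the following properties.
\begin{enumerate}
\item It holds when $s\in\Delta$, is closed under cut, and is preserved by extending $u$ or $\Delta$. If $ua;\Delta\rhd s$ for all $a$, then $u;\Delta\rhd s$. It is closed under the {\rm LJ} rules for $\bot,\to,\land,\lor$ at each date, with arbitrary dated contexts. The dated formulas $i{:}\X\al$ and $(i+1){:}\al$ entail each other. For $i<|u|$, we have $u;\emptyset\rhd i{:}p$ if $p\in u(i)$, and $u;i{:}p\rhd 0{:}\bot$ otherwise.
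\item If $i\le j\le|u|$ and $u[i,j)\in L$, then $u;i{:}\G_L\al\rhd j{:}\al$ and $u;j{:}\al\rhd i{:}\F_L\al$.
\item Suppose that $u';\Delta\rhd j{:}\al$ whenever $u'$ extends $u$, $i\le j\le|u'|$ and $u'[i,j)\in L$. Then $u;\Delta\rhd i{:}\G_L\al$.
\item Suppose that $u';\Delta,j{:}\al\rhd s$ for all such $u'$ and $j$. Then $u;\Delta,i{:}\F_L\al\rhd s$.
\end{enumerate}
\end{lm}
\begin{proof}
Statement 1 follows from the definitions, (prop), and the finiteness of $\Sigma$.

For the others, fix an extension $u'$ of $u$ whose length $n$ exceeds the dates in the desired conclusion. For $i\le j\le n$, put $L_j=u'[i,j)^{-1}L$ and $\ga_j\equiv(j{:}\G_{L_j}\al)/u'$. Then $\ga_n\equiv\G_{L_n}\al$. For $j<n$, the formula $\ga_j$ is $(j{:}\al)/u'\land\ga_{j+1}$ if $u'[i,j)\in L$, and is $\ga_{j+1}$ otherwise. The same holds for $\F$ with $\lor$. This gives 2 by (prop).

For 3, let $v\in L_n$. The hypothesis for the word $u'v$ and the date $|u'v|$ shows that $\partial_v(\Delta/u')\To\al$ is in $\mathcal T$. Thus (G$\partial$) gives $\Delta/u'\To\ga_n$. The hypothesis for $u'$ and (prop) then give $\Delta/u'\To\ga_j$ for $j=n-1,\dots,i$. All these sequents are $\ph$-sequents.

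For 4, the hypothesis similarly gives $\al,\partial_v(\Delta/u')\To\partial_v(s/u')$ for $v\in L_n$. We apply (F$\partial$) and descend from $n$ to $i$ by (prop) as before.
\end{proof}

\begin{lm}\label{lm-model}
If the sequent ${}\To\ph$ is not in $\mathcal T$, then $\val{\ph}_0\ne Y$ in some model whose space $Y$ is a subspace of the Baire space.
\end{lm}
\begin{proof}
A \emph{node} is a pair $(u,\Delta)$ for which $u;\Delta\rhd0{:}\bot$ fails. A \emph{chain} is a sequence of nodes $(u_k,\Delta_k)$ that is weakly increasing in both coordinates. For an infinite chain $y$, put $\Th(y)=\{s\mid u_k;\Delta_k\rhd s\text{ for some }k\}$. Let $Y$ consist of the infinite chains $y$ such that the $u_k$ converge to an infinite word $\xi(y)$ and the following hold:
\begin{itemize}
\item if $i{:}\al\lor\be\in\Th(y)$, then $i{:}\al\in\Th(y)$ or $i{:}\be\in\Th(y)$;
\item if $i{:}\F_L\al\in\Th(y)$, then $j{:}\al\in\Th(y)$ for some $j\ge i$ with $\xi(y)[i,j)\in L$.
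\end{itemize}
There are countably many nodes, so the cylinder topology makes $Y$ a subspace of the Baire space. The map $\xi$ is continuous, and each set $\{y\mid s\in\Th(y)\}$ is open.

We first show the following extension property: a finite chain whose last node does not entail $s$ extends to some $y\in Y$ with $s\notin\Th(y)$. List all dated formulas, each infinitely often. At each stage, first extend the word by one letter. Then, if the listed formula is a disjunction or an $\F_L$-formula entailed by the current node, add a disjunct or a witness, extending the word if necessary. By Lemma~\ref{lm-rules}(1,4), these choices can be made so that $s$ is never entailed.

We now prove by induction on $\psi\in\mathrm{Cl}(\ph)$ that $y\in\val{\psi}_i$ iff $i{:}\psi\in\Th(y)$. All cases except $\to$ and $\G_L$ follow from Lemma~\ref{lm-rules}(1,2) and the definition of $Y$. In these two cases, the direction from right to left follows from the same statements and the openness noted above.

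Suppose that $i{:}\al\to\be\notin\Th(y)$. For each $k$, the pair $(u_k,\Delta_k\cup\{i{:}\al\})$ does not entail $i{:}\be$. Append it to the first $k+1$ nodes of $y$ and use the extension property. This gives points arbitrarily close to $y$ in $\val{\al}_i\setminus\val{\be}_i$.

Suppose that $i{:}\G_L\al\notin\Th(y)$. For each $k$, Lemma~\ref{lm-rules}(3) gives an extension $u'$ of $u_k$ and a date $j$ such that $u'[i,j)\in L$ and $(u',\Delta_k)$ does not entail $j{:}\al$. Appending this node in the same way shows that $y\notin\val{\G_L\al}_i$.

Finally, $(\varepsilon,\emptyset)$ does not entail $0{:}\ph$, so the extension property gives a point outside $\val{\ph}_0$.
\end{proof}

\begin{thm}[Equivalence and decidability]\label{thm-equiv}
For any extended formula $\ph$ and any constructive theory $T$, the following are equivalent:
\begin{enumerate}
\item ${}\To\ph$ has a {\rm DLT} derivation consisting of $\ph$-sequents;
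\item {\rm DLT} derives ${}\To\ph$;
\item $T$ proves $[\ph]$;
\item $\ph$ is valid.
\end{enumerate}
These conditions are decidable. For until-free $\ph$, they are also equivalent to the derivability of ${}\To\ph$ in {\rm ALT}, and to its derivability in {\rm ALT$_\omega$}.
\end{thm}
\begin{proof}
Clearly 1 implies 2. If 2 holds, then EL proves $[\ph]$ by Lemma~\ref{lm-sound}. This gives 3, and gives 4 by Proposition~\ref{prop-hv}. If 1 fails, then Lemma~\ref{lm-model} gives a countermodel on a partitionable space, so 4 fails, and 3 fails by Proposition~\ref{prop-hv}.

For decidability, consider the finitely many sequents formed from derivatives of members of $\mathrm{Cl}(\ph)$. They include all $\ph$-sequents. The rule instances among them can be listed, since the premises of (G$\partial$) and (F$\partial$) are found by exploring the finitely many triples $(\partial_v\GA,\partial_v\ga,v^{-1}L)$. Compute the least set closed under these instances. It contains ${}\To\ph$ if 1 holds, and only if 2 holds.

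If $\ph$ is until-free, then so are all $\ph$-sequents. Thus 1 implies derivability in ALT by Lemma~\ref{lm-sound}, and hence in ALT$_\omega$. Derivability in ALT$_\omega$ implies 4, because each of its rules preserves the inclusion $\val{\bigwedge\GA}_0\subseteq\val{\ga}_0$. For (ex-middle-at), note that the values of variables are clopen. Variables outside $P$ are given the empty value.
\end{proof}

Next, we apply this theorem to the monadic theory. \emph{Weak monadic formulas} are built from the atomic formulas $x<x'$, $x=x'$, $x\in Z$ and $p\in f(x)$ by $\bot,\to,\land,\lor$ and both quantifiers over numbers $x$ and over finite sets $Z$ of numbers. Finite sets are coded by numbers, and the sequence variable $f$ is not quantified. The usual first-order definitions of until and of the past operators belong to this language. The following lemma adapts the classical translation into finite automata \cite{Buchi60} by attaching a formula, instead of a truth value, to each state.

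\begin{lm}\label{lm-ws1s}
For every weak monadic formula $A$ whose only free variable is $f$, one can compute an extended formula $\al$ such that {\rm EL} proves $A\leftrightarrow\al^*(0)$.
\end{lm}
\begin{proof}
Replace numbers by singletons. The atomic formulas then say that $Z$ is a singleton, that $Z\subseteq Z'$, that every member of $Z$ is below every member of $Z'$, or that $p\in f(x)$ for all $x\in Z$. For each $A(f,Z_1,\dots,Z_k)$ we construct a deterministic finite automaton over $\Sigma\times\{0,1\}^k$ and formulas $\al_q$, indexed by its states, such that EL proves:
\begin{quote}
if $Z_1,\dots,Z_k\subseteq[0,n)$, and the first $n$ letters of $(f,Z_1,\dots,Z_k)$ lead to the state $q$, then $A\leftrightarrow\al_q^*(n)$.
\end{quote}
For atomic formulas, take the usual automata, with $\al_q\in\{\top,\bot\}$. For a binary connective, take the product automaton and apply the connective to the attached formulas.

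Let $A$ be $\exists Z\,B$ or $\forall Z\,B$, and let the automaton $\mathcal B$ and the formulas $\be_r$ be given for $B$. Use the subset construction, so that the state after $n$ letters is the set $S$ of states that $\mathcal B$ reaches for some $Z\subseteq[0,n)$. Let $L(q,r)$ be the regular set of words over $\Sigma$ that take $\mathcal B$ from $q$ to $r$ when the tracks of $Z_1,\dots,Z_k$ are zero and the track of $Z$ is suitably filled. For $\exists$ and $\forall$, respectively, put
\[
\al_S\equiv\bigvee_{q\in S}\bigvee_r\F_{L(q,r)}\be_r,\qquad
\al_S\equiv\bigwedge_{q\in S}\bigwedge_r\G_{L(q,r)}\be_r.
\]
For $s\ge n$, some $Z\subseteq[0,s)$ leads $\mathcal B$ to $r$ at time $s$ iff $f[n,s)\in L(q,r)$ for some $q\in S$. This decidable statement is proved in EL by induction on $s$. For such a $Z$ we have $B\leftrightarrow\be_r^*(s)$, and every finite set is contained in $[0,s)$ for some $s\ge n$. The required equivalence follows for both quantifiers. Finally, take $k=n=0$.
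\end{proof}

\begin{thm}[Decidability of the constructive weak monadic theory]\label{thm-ws1s}
All constructive theories prove the same sentences $\forall f\,A$ with $A$ weak monadic, and the set of these sentences is decidable.
\end{thm}
\begin{proof}
By Lemma~\ref{lm-ws1s} and Theorem~\ref{thm-equiv}.
\end{proof}

\begin{rmk}
If $f$ does not occur in $A$, then its value in every model is its classical truth value. Hence the set in Theorem~\ref{thm-ws1s} has no elementary decision procedure, by Meyer's theorem \cite{Meyer}.
\end{rmk}

\section{Complexity}

We now determine the complexity of the until-free logic. The upper bound rests on the fact that few derivatives occur along any single word.

\begin{lm}\label{lm-upper}
Validity of until-free formulas is in {\rm 2EXPTIME}.
\end{lm}
\begin{proof}
Let $\ph$ have length $n$, let $P$ be its set of variables, and fix a word $u$ of length $\ell$. For $\psi\in\mathrm{Cl}(\ph)$, write $\psi_i$ for $(i{:}\psi)/u$, and let $c(\psi)$ be the number of $\approx$-classes among $\psi_0,\dots,\psi_\ell$.

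If $\chi$ is $\G\al$ or $\F\al$, call $i<\ell$ a \emph{break} of $\chi$ when $\chi_i\not\approx\chi_{i+1}$. The formula $\chi_i$ is the conjunction, or the disjunction, of $\al_i,\dots,\al_{\ell-1}$ and $\chi$. At a break $i$, therefore, the class of $\al_i$ differs from those of $\al_{i+1},\dots,\al_{\ell-1}$. Thus $\chi$ has at most $c(\al)$ breaks.

For $i<\ell-n$, the formula $\psi_i$ is a fixed propositional combination of at most $n$ truth values of variables and of formulas $\chi_{i+k}$, where $k\le n$ and $\chi$ is a $\G$- or $\F$-subformula of $\psi$. If these subformulas have $B$ breaks in total, then
\[
c(\psi)\le2^n\bigl((n+1)B+1\bigr)+n+1.
\]
Induction on the nesting depth of $\G$ and $\F$ gives $c(\psi)\le2^{O(n^2)}$, independently of $u$.

Consequently all $\psi_i$ are represented, modulo $\approx$, by the gates of one propositional circuit with at most $N=2^{O(n^2)}$ gates, whose inputs are prime formulas of $\mathrm{Cl}(\ph)$. To see this, use one gate for each $\psi$ and each class, and consider the largest $i$ for which $\psi_i$ is in that class. Then $\psi_i$ is an input or a constant, or is obtained with at most one connective from classes of proper subformulas and possibly the class of $\psi_{i+1}$. These dependencies are acyclic.

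Call a sequent \emph{small} if its formulas are represented by gates of one such circuit. Every $\ph$-sequent is small, and there are $2^{N^{O(1)}}$ descriptions of small sequents. Since IPC is in PSPACE \cite{Statman}, and gates can be named by fresh variables, we can test instances of (prop) and equivalences with one-letter derivatives in space $N^{O(1)}$. The premises of (G$\partial$) and (F$\partial$) are found by a graph search along one-letter derivatives, and an instance is discarded if one of its premises is not small. Hence the least set closed under the rule instances among small sequents is computable in time $2^{N^{O(1)}}$. By Theorem~\ref{thm-equiv}, it contains ${}\To\ph$ iff $\ph$ is valid.
\end{proof}

For the lower bound we use the following machines.

\begin{df}
A \emph{flag machine} has a finite set of states, two disjoint finite sets $B_0,B_1$ of \emph{flags}, and a set of instructions. The \emph{accepted} pairs $(q,S)$, where $S\subseteq B_0\cup B_1$, are generated inductively. An instruction makes $(q,S)$ accepted under the condition shown:
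\[
\begin{array}{ll}
\mathrm{accept}(q) & \text{always},\\
\mathrm{split}(q,q',q'') & (q',S)\text{ and }(q'',S)\text{ are accepted},\\
\mathrm{test}(q,x,q') & x\in S\text{ and }(q',S)\text{ is accepted},\\
\mathrm{set}(q,x,q') & (q',S\cup\{x\})\text{ is accepted},\\
\mathrm{reset}_b(q,q') & (q',S\setminus B_b)\text{ is accepted}.
\end{array}
\]
Several instructions may begin with the same state. Acceptance is preserved by enlarging $S$.
\end{df}

\begin{lm}\label{lm-lower}
Validity of until-free formulas is {\rm 2EXPTIME}-hard under polynomial-time reductions.
\end{lm}
\begin{proof}
Acceptance by alternating Turing machines in exponential space is 2EXPTIME-hard \cite{CKS}. We may assume binary branching. Such a machine on a given input is simulated by a flag machine as follows. Each $B_b$ has one flag for each pair of a cell and a cell content, the control state being part of the content of the scanned cell. A loop over the cells writes the initial configuration in $B_0$. To simulate a step, the flag machine guesses and tests the scanned cell, and then accepts, chooses a transition, or splits between two transitions. It loops over the cells, guessing and testing each old content and setting the new content in the other set of flags. It then resets the old set.

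The input is accepted iff $(q_0,\emptyset)$ is accepted, where $q_0$ is the initial state. States and flags are coded by distinct bit strings of a polynomial length $m\ge1$, with leading bits that distinguish states, $B_0$ and $B_1$. An instruction is coded by its type and its arguments, in $k=3m+3$ bits. Only equality and successor of cell numbers are involved, so a Boolean formula defining the set of instructions is computable in polynomial time.

We use variables $r_0,r_1,e,h_1,\dots,h_m,c_1,\dots,c_k$. For a bit string $z$, a flag $x\in B_b$, a state $q$ and $b\in\{0,1\}$, put
\begin{align*}
H_z&\equiv\textstyle\bigwedge_{l\le m}\F(e\land(h_l\leftrightarrow z_l)), & Q_q&\equiv(H_q\to\F r_0\lor\F r_1)\lor\F e,\\
A_x&\equiv H_x\to\F r_b, & Q_q^b&\equiv\bigl(H_q\to\F r_{1-b}\lor\F(r_b\land\X\F r_b)\bigr)\lor\F e.
\end{align*}
To the five types of instruction $I$ we assign, respectively, the formulas $R_I$:
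\[
Q_q,\quad Q_{q'}\land Q_{q''}\to Q_q,\quad A_x\land Q_{q'}\to Q_q,\quad (A_x\to Q_{q'})\to Q_q,\quad (\F r_b\to Q^b_{q'})\to Q_q.
\]
Let $C$ say that the number spelled by $c_1,\dots,c_k$ increases by one modulo $2^k$ at the next time. Let $R$ say that if these variables spell an instruction $I$, then $R_I$ holds. The formula $R$ has polynomial size. Indeed, we distinguish cases on the type and on $b$, and replace the $l$th conjunct of $H_z$ by $(c\land\F(e\land h_l))\lor(\neg c\land\F(e\land\neg h_l))$, where $c$ is the variable carrying $z_l$. We claim that $(q_0,\emptyset)$ is accepted iff $\G(C\land R)\to Q_{q_0}$ is valid.

We use two observations. Each is valid on any open set on which the letters at the indicated times are fixed.
\begin{itemize}
\item[(a)] If one of $r_0,r_1,e$ occurs in $[i,j)$, then $Q_q$ holds at time $i$. Otherwise, each $A_x$ and each $Q_q$ has the same value at times $i$ and $j$.
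\item[(b)] Let $j$ be the first time from $i$ on at which $r_b$ occurs. If $r_{1-b}$ or $e$ occurs in $[i,j]$, then $Q_q^b$ holds at time $i$. Otherwise, $Q^b_q$ at time $i$ is equivalent to $Q_q$ at time $j+1$, and each $A_x$ with $x\in B_{1-b}$ has the same value at these two times.
\end{itemize}

($\Longrightarrow$): Restrict any model to the open set $\val{\G(C\land R)}_0$. We show by induction on the acceptance of $(q,S)$ that $\bigcap_{x\in S}\val{A_x}_i\subseteq\val{Q_q}_i$ for all $i$. Let $I$ be the instruction used. At any point, $I$ is spelled at some time $j\ge i$. Fixing the letters up to $j$ and using (a), we may assume that $j=i$, so that $R_I$ holds. For the first four types, the claim follows directly from $R_I$ and the induction hypothesis. For a reset, (b) and the induction hypothesis give $\F r_b\to Q^b_{q'}$ at time $i$, and again $R_I$ applies.

($\Longleftarrow$): Consider infinite sequences of the actions \emph{idle}, \emph{set} $x$, \emph{reset} $b$ and \emph{stop} $z$. A sequence determines sets $S_0=\emptyset,S_1,\dots$, where the action at time $t$ transforms $S_t$ into $S_{t+1}$ and only sets and resets have an effect. Let $Y$ consist of the sequences in which, whenever \emph{stop} $z$ occurs at time $t$, all later actions are idle, and $z$ is either a flag outside $S_t$ or a state such that $(z,S_t)$ is not accepted. Give $Y$ the cylinder topology. At time $t$, the $c_l$ spell $t$ modulo $2^k$, the variable $r_b$ records \emph{reset} $b$, and $e$ records a stop. The $h_l$ spell $z$ at \emph{stop} $z$ and are false otherwise.

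Call $(y,i)$ \emph{quiet} if $y$ never stops and has no reset from time $i$ on. If $(y,i)$ is not quiet, then all $Q_q$ hold there. In particular, if $y$ stops before $i$, then $H_q$ fails at time $i$ near $y$. If $(y,i)$ is quiet, then $S_t$ has a final value $S(y)$, and
\begin{equation}\label{eq-quiet}
y\in\val{A_x}_i\iff x\in S(y),\qquad y\in\val{Q_q}_i\iff(q,S(y))\text{ is accepted}.
\end{equation}
Indeed, if a right-hand side fails, we can follow $y$ for arbitrarily long and then stop with $x$ or $q$, which refutes the left-hand side. Suppose instead that it holds, and follow $y$ beyond $i$ until $S(y)$ is reached. A later \emph{stop} $x$ with $x\in B_b$ requires an intervening \emph{reset} $b$. A later \emph{stop} $q$ requires some intervening reset, since acceptance is monotone. This proves \eqref{eq-quiet}.

It remains to check at each quiet $(y,i)$ that the antecedent of $R_I$, if there is one, implies its consequent. For the first three types this is \eqref{eq-quiet}. For the other two, the antecedent holds on a neighbourhood of $y$. This neighbourhood contains a point $y'$ that follows $y$ up to a large time $t$, performs \emph{set} $x$ or \emph{reset} $b$ at $t$, and then idles. For a set, \eqref{eq-quiet} at $(y',i)$ shows that $(q',S(y)\cup\{x\})$ is accepted. For a reset, (b) and \eqref{eq-quiet} at $(y',t+1)$ show that $(q',S(y)\setminus B_b)$ is accepted. In both cases $(q,S(y))$ is accepted, so $Q_q$ holds.

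Thus $\G(C\land R)$ holds everywhere. At the constantly idle sequence, $Q_{q_0}$ holds only if $(q_0,\emptyset)$ is accepted.
\end{proof}

\begin{thm}[Complexity]\label{thm-2exp}
Derivability in {\rm ALT$_\omega$} and in {\rm ALT}, and provability of until-free principles in any constructive theory, are {\rm 2EXPTIME}-complete.
\end{thm}
\begin{proof}
By Theorem~\ref{thm-equiv} and Lemmas~\ref{lm-upper} and~\ref{lm-lower}.
\end{proof}

\section{Undecidability of implication between principles}

In a proof of $[\al]\to[\be]$, unlike a proof of $[\al\to\be]$, the hypothesis may be applied to newly constructed sequences. We use this to represent a counter value $k$ by the statement that a given sequence has at least $k$ ones.

We consider two-counter machines with an initial state $q_0$ and halting states $\mathrm{acc}$ and $\mathrm{rej}$. Every other state has one instruction, concerning a counter $r\in\{1,2\}$. An \emph{increment} adds one and goes to $q'$. A \emph{test} goes to $q'$ if the counter is zero, and otherwise subtracts one and goes to $q''$. By Minsky's simulation \cite{Minsky}, we can fix a machine for which the set of $n$ such that $(q_0,n,0)$ leads to $\mathrm{acc}$ and the set of $n$ such that it leads to $\mathrm{rej}$ are recursively inseparable.

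Let $K$ be the number of states plus $13$. We name the indices $8,\dots,K-1$ by the states and by five further symbols $\mathrm{c}_1,\mathrm{c}_2,\mathrm{even},\mathrm{odd},\mathrm{end}$.

\begin{df}[The formula $\Theta$]
With variables $z_1,\dots,z_K$, define the propositional formulas
\begin{align*}
\MM_j(x,x')&\equiv x\land\neg\neg z_j\to x'\lor z_j,\\
\Emp(x,x')&\equiv x\to x'\lor z_K\lor\neg z_K,\\
\Thin(x,x')&\equiv\MM_{\mathrm{even}}(x,x')\lor\MM_{\mathrm{odd}}(x,x'),\\
\NN_q(x,x';y,y')&\equiv\neg z_K\to\neg z_q\lor\MM_{\mathrm{c}_1}(x,x')\lor\MM_{\mathrm{c}_2}(y,y'),\\
E&\equiv\bigwedge_{j<l}\neg(z_j\land z_l)\to\bigvee_{j=7}^K\Bigl(\bigwedge_{l>j}\neg z_l\to\bigvee_{l\le j}\neg z_l\Bigr).
\end{align*}
Take further variables $x_0,\dots,x_4$. Write $\NN_q^r(x,x')$ for $\NN_q$ with $(x,x')$ as its $r$th pair of arguments and $(x_3,x_4)$ as the other pair. The \emph{clauses} are \eqref{c-acc}, then \eqref{c-inc} and \eqref{c-end} for each increment state $q$, and \eqref{c-zero} and \eqref{c-dec} for each test state $q$:
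\begin{gather}
\NN_{\mathrm{acc}}(x_0,x_1;x_3,x_4),\label{c-acc}\\
\Thin(x_0,x_1)\land\NN^r_{q'}(x_1,x_2)\to\NN^r_q(x_0,x_1)\lor\Emp(x_1,x_2),\label{c-inc}\\
\Thin(x_0,x_1)\to\NN^r_q(x_0,x_1)\lor\MM_{\mathrm{end}}(x_0,x_1),\label{c-end}\\
\Thin(\top,x_1)\land\NN^r_{q'}(\top,x_1)\to\NN^r_q(\top,x_1),\label{c-zero}\\
\Thin(x_1,x_2)\land\NN^r_{q''}(x_0,x_1)\to\NN^r_q(x_1,x_2)\lor\Emp(x_0,x_1).\label{c-dec}
\end{gather}
Let $\theta$ be the disjunction of $E$ with the conjunction of all clauses. Let $\Theta$ be obtained from $\theta$ by replacing each variable $p$ with $\F p$.
\end{df}

The principle $[\Theta]$ says that $\theta$ holds for all statements of the form $\exists t\,g(t)=1$, with $g$ a binary sequence. It follows from LPO, because $E$ is a classical tautology. In the model constructed below, a pair $(x,x')$ denotes an interval of numbers, and $\NN_q$ says that no configuration with state $q$ and with counters in the two given intervals is reached.

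\begin{df}[The formulas $\psi_n$]
Take variables $b,o,p_1,\dots,p_K$. Put $s_0\equiv\top$ and $s_{k+1}\equiv\F(b\land\X s_k)$, so that $s_k$ says that $b$ occurs at least $k$ times. Write $\overline k$ for the pair $(s_k,s_{k+1})$. In the following, $z_j$ stands for $\F p_j$. Let $A$ be $\neg o\land\G A'$, where $A'$ is the conjunction of
\begin{gather}
\textstyle\bigwedge_j(p_j\to\X p_j),\qquad \X o\leftrightarrow\neg(o\leftrightarrow b),\label{a-word}\\
o\to\MM_{\mathrm{even}}(\overline0),\qquad\neg o\to\MM_{\mathrm{odd}}(\overline0),\label{a-par}\\
\Emp(\overline1)\land\MM_{\mathrm{end}}(\overline0)\to\Emp(\overline0).\label{a-next}
\end{gather}
Finally, put $\psi_n\equiv A\to E\lor\NN_{q_0}(\overline n;\overline0)\lor\bigvee_{k\le n}\Emp(\overline k)$.
\end{df}

\begin{lm}\label{lm-acc}
If $(q_0,n,0)$ leads to $\mathrm{acc}$, then {\rm EL} proves $[\Theta]\to[\psi_n]$.
\end{lm}
\begin{proof}
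We argue in EL, reading formulas at time $0$ unless another time is stated. Assume $[\Theta]$, fix $f$, and assume $A$. By \eqref{a-word}, each $z_j$ is independent of time. If $s_k$ holds, there is a time $t$ with exactly $k$ earlier occurrences of $b$. Then $s_l$ at time $t$ is equivalent to $s_{k+l}$, and $o$ holds at $t$ iff $k$ is odd. In proving $\MM_j(\overline k)$ or $\Emp(\overline k)$ we may assume $s_k$. Hence \eqref{a-par} and \eqref{a-next}, applied at such a time $t$, give for every numeral $k$
\begin{equation}\label{eq-levels}
\Thin(\overline k),\qquad \Emp(\overline{k+1})\land\MM_{\mathrm{end}}(\overline k)\to\Emp(\overline k).
\end{equation}

Each $z_j$ and each $s_k$ is equivalent to $\exists t\,g(t)=1$ for a binary sequence $g$ that is primitive recursive in $f$. So $[\Theta]$ gives every instance of $\theta$ with these $z_j$ and with $x_0,\dots,x_4$ among the $s_k$. We need finitely many instances. Either $E$ holds, and we are done, or the clauses hold in all of them. In the latter case we prove
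\[
\NN_q(\overline{m_1};\overline{m_2})\lor\bigvee_{k\le\max(m_1,m_2)}\Emp(\overline k)
\]
for each configuration $(q,m_1,m_2)$ of the run, going backwards from the last one.

For $\mathrm{acc}$, this is \eqref{c-acc}. For a test, it follows from the statement for the next configuration by \eqref{c-zero} or \eqref{c-dec}, together with \eqref{eq-levels}. For an increment, the statement for the next configuration and \eqref{c-inc} give either the desired disjunction or $\Emp(\overline{m_r+1})$. In the second case, \eqref{c-end} and \eqref{eq-levels} give $\NN_q(\overline{m_1};\overline{m_2})$ or $\Emp(\overline{m_r})$. The statement for $(q_0,n,0)$ completes the proof.
\end{proof}

Next, suppose that $(q_0,n,0)$ leads to $\mathrm{rej}$, and choose $h$ larger than all counter values in the run.

\begin{df}[The poset $W$ and the space $Y$]
The finite poset $W$ has the following elements, each with a \emph{level}. Its order is generated by the stated relations.
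\begin{itemize}
\item There are \emph{leaves} $1,\dots,K$, of level $h+1$.
\item For $0\le k\le h$ there are \emph{markers} $(\mathrm{c}_1,k)$ and $(\mathrm{c}_2,k)$, and a marker $(\mathrm{even},k)$ or $(\mathrm{odd},k)$ according to the parity of $k$. There is also a marker $(\mathrm{end},h)$. The marker $(j,k)$ has level $k$ and lies below the leaf $j$.
\item Each configuration $(q,m_1,m_2)$ of the run is an element of level $0$. It lies below the leaf $q$ and the markers $(\mathrm{c}_1,m_1)$ and $(\mathrm{c}_2,m_2)$.
\item For $7\le j<K$ there is an element $g_j$ of level $0$, below the leaves $1,\dots,j$.
\item There are elements $d_0<\dots<d_h$. The element $d_k$ has level $k$ and lies below the leaf $K$ and all markers of level $k$. Moreover, $d_0$ is the least element of $W$.
\end{itemize}
We write $\lambda(w)$ for the level of $w$ and $\up w$ for $\{v\mid v\ge w\}$.

Fix a non-principal ultrafilter on $\omega$. ``For almost all $(n_1,\dots,n_k)$'' means ``for ultrafilter-many $n_1$, \dots, for ultrafilter-many $n_k$''. This defines an ultrafilter on $\omega^k$, also for $k=0$. Let $Y=\{(w,\sigma)\mid w\in W,\ \sigma\in\omega^{\lambda(w)}\}$. The \emph{trace} of $Z\subseteq Y$ at $y=(w,\sigma)$ is
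\[
\tr_yZ=\{v\ge w\mid(v,\sigma\tau)\in Z\text{ for almost all }\tau\in\omega^{\lambda(v)-\lambda(w)}\}.
\]
A set $Z$ is open if $\tr_yZ=\up w$ for every $y=(w,\sigma)\in Z$.
\end{df}

\begin{lm}\label{lm-space}
For $y=(w,\sigma)$, the map $\tr_y$ is a Heyting homomorphism from the open sets of $Y$ to the upsets of $\up w$, and $y\in Z$ iff $w\in\tr_yZ$. The space $Y$ is partitionable.
\end{lm}
\begin{proof}
On arbitrary sets, $\tr_y$ is a Boolean homomorphism, and the stated equivalence is the case of empty $\tau$. In particular, the open sets form a topology. Put $Z^\circ=\{(v,\tau)\mid\tr_{(v,\tau)}Z=\up v\}$. Since $W$ is finite and ``almost all'' is an iterated quantifier,
\[
\tr_yZ^\circ=\{v\ge w\mid\up v\subseteq\tr_yZ\}.
\]
Hence $Z^\circ$ is open. It is contained in $Z$ and contains every open subset of $Z$, so it is $\Int Z$. The displayed equation says that $\tr_y$ commutes with interior, and the first claim follows.

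For the second claim, define $\rho:\up w\to\up w$ as follows. If $w$ is some $d_k$, then $\rho$ fixes the leaves and sends every other element of level $l$ to $d_l$. Otherwise, $\rho$ is the identity. In all cases $\rho$ is monotone, idempotent and level-preserving, $\rho(v)\le v$, and its image is a tree with root $w$.

Let $\rho$ act on the first coordinate of the open set $C_y=\{(v,\sigma\tau)\in Y\mid v\ge w\}$. This action is continuous and fixes $y$, and $\rho^{-1}(O)\subseteq O$ for every open $O$. Therefore the open sets $B\subseteq C_y$ with $B=\rho^{-1}(B)$ form a basis, as $y$ varies.

The fixed points of $\rho$ in $C_y$ form a tree of finite height, ordered by $\le$ in the first coordinate and by extension in the second. Given an open cover of $B$, go upwards in this tree and assign to each fixed point in $B$ a member of the cover containing it. Keep the member assigned to the parent whenever there is one and it contains the point. To any other $y'\in B$, assign the member assigned to $\rho(y')$.

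The set of points assigned a given member $O$ is contained in $O$ and equals its preimage under $\rho$. It is also open. Indeed, if $(v,\tau)$ belongs to it and $v'\ge v$, then for almost all $\tau'$ the finitely many fixed points between $(\rho(v),\tau)$ and $(\rho(v'),\tau\tau')$ lie in $B\cap O$, and so are all assigned $O$. These sets form the required partition.
\end{proof}

\begin{lm}\label{lm-theta}
The principle $[\Theta]$ holds in the Heyting-valued universe over $Y$.
\end{lm}
\begin{proof}
Let $\xi$ be continuous on an open set $U$, and let $y=(w,\sigma)\in U$. Interpret each variable $p$ of $\theta$ in the Kripke frame $\up w$ by $\tr_y\val{\F p}_0$. By Lemma~\ref{lm-space}, it suffices to show that $w$ forces $\theta$. Suppose that $w$ does not force $E$. The disjunct for $j=K$ then gives an element above $w$ that lies below $K$ distinct leaves. Hence $w=d_0$, the upsets $z_1,\dots,z_K$ are disjoint, and each contains exactly one leaf.

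If $v$ has level $k\le h$, then $(v,\tau)$ lies in every neighbourhood of $(d_k,\tau)$. So $\xi$ agrees on these two points whenever $(d_k,\tau)\in U$, which is the case for almost all $\tau$. Thus a variable that is true at $v$ is true at $d_k$. It follows that, apart from leaves, each variable is true exactly at the elements of level at least $a$, for some \emph{threshold} $a\le h+1$.

Each $d_k$ lies below several leaves. Hence $z_j$ consists of a single leaf $\pi(j)$, where $\pi$ is a permutation. For $7\le j<K$, the failure of $E$ gives an element whose leaves are exactly $\pi(1),\dots,\pi(j)$. This element is $g_j$, since the elements other than $d_0$ and the $g_l$ lie below at most six leaves. Therefore $\pi(j)=j$ for all $j\ge8$.

A pair $(x,x')$ with thresholds $a,a'$ determines the interval $[a,a')$ of levels, where $\top$ has threshold $0$. For $j\ge8$, the elements that force $\neg\neg z_j$ but not $z_j$ are the markers $(j,k)$. The elements that refute $z_K\lor\neg z_K$ are the $d_k$. Consequently, at $d_0$:
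\begin{itemize}
\item $\Emp$ holds iff the interval is empty;
\item $\Thin$ holds iff the interval has at most one member;
\item $\MM_{\mathrm{end}}$ holds iff the interval omits $h$;
\item $\NN_q$ fails iff the run has a configuration with state $q$ and counters in the two intervals.
\end{itemize}

We check the clauses at $d_0$. Clause \eqref{c-acc} holds because the run rejects. For each of the others, suppose that $\Thin$ holds and $\NN^r_q$ fails for its interval. That interval is then $\{m_r\}$, for some configuration $(q,m_1,m_2)$ of the run. Since $m_r<h$, the consequent of \eqref{c-end} holds. In \eqref{c-inc}, the following interval, if non-empty, contains $m_r+1$. In \eqref{c-zero}, we have $m_r=0$. In \eqref{c-dec}, the preceding interval, if non-empty, contains $m_r-1$. In these three cases the next configuration refutes the remaining antecedent.

Since the clauses are implications, we must also check them at the elements $v>d_0$. Their consequents contain $\NN^r_q$, which can fail at such a $v$ only if $v$ is a configuration with state $q$. To deal with these elements, we use the clauses in the guarded form fixed in Remark~\ref{rmk-guard} below. In that form each consequent contains $E$, and every $v>d_0$ forces $E$ because it lies below fewer than $K$ leaves.
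\end{proof}

\begin{rmk}[Guarded clauses]\label{rmk-guard}
The definition of $\theta$ is completed by the following convention, which is in force in all statements of this section: \emph{in each of \eqref{c-inc}--\eqref{c-dec}, the formula $E$ is an additional disjunct of the consequent}. Lemma~\ref{lm-theta} requires this disjunct. It does not affect Lemma~\ref{lm-acc}, because $E$ is a disjunct of the consequent of $\psi_n$, so that the proof is finished whenever a clause yields $E$.
\end{rmk}

\begin{lm}\label{lm-rej}
If $(q_0,n,0)$ leads to $\mathrm{rej}$, then {\rm IZF+DC} does not prove $[\Theta]\to[\psi_n]$.
\end{lm}
\begin{proof}
By Proposition~\ref{prop-hv} and Lemmas~\ref{lm-space} and~\ref{lm-theta}, it suffices to refute $\psi_n$ in a model on $Y$. In the word $\xi(w,(n_1,\dots,n_k))$, let $b$ occur exactly at the times $n_1+\dots+n_l+l$, for $1\le l\le k$. Let $o$ hold iff the number of earlier occurrences of $b$ is odd. If $w$ is the leaf $j$, let $p_j$ hold from the last occurrence of $b$ on. In all other cases $p_j$ is false. The map $\xi$ is continuous because the ultrafilter is non-principal. The formula $z_j$ holds, at any time, exactly over the leaf $j$. At time $0$, the formula $s_k$ holds exactly over the elements of level at least $k$.

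We verify $A'$ at all points and times. The formulas \eqref{a-word} hold by construction. A violation of the first formula in \eqref{a-par} requires a point and a time at which $o$ and $\neg\neg z_{\mathrm{even}}$ hold while $z_{\mathrm{even}}$ and $s_1$ fail. The point then lies over a marker of even level, and all its occurrences of $b$ are past, which contradicts $o$. The second formula is treated in the same way.

Suppose that $s_1\lor z_K\lor\neg z_K$ fails at $(y,i)$. Then $y$ lies over some $d_k$, and its $k$ occurrences of $b$ precede $i$. Near $y$, the formula $s_l$ at time $i$ agrees with $s_{k+l}$ at time $0$. We apply Lemma~\ref{lm-space}. If $k<h$, then $d_{k+1}$ shows that $\Emp(\overline1)$ fails at $(y,i)$. If $k=h$, then the marker $(\mathrm{end},h)$ shows that $\MM_{\mathrm{end}}(\overline0)$ fails there. This proves \eqref{a-next}.

Thus $A$ holds everywhere at time $0$. At the point over $d_0$, the formula $E$ is refuted by $d_0$ and the $g_j$, the formula $\NN_{q_0}(\overline n;\overline0)$ by the initial configuration, and $\Emp(\overline k)$ by $d_k$, for each $k\le n$. Hence $\psi_n$ fails there.
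\end{proof}

\begin{thm}[Undecidability]\label{thm-undec}
There is an until-free formula $\Theta$ such that $[\Theta]$ follows from {\rm LPO} in {\rm EL} and, for every constructive theory $T$, the set of until-free formulas $\psi$ with $T\vdash[\Theta]\to[\psi]$ is undecidable. In particular, provability in $T$ is undecidable for sentences $\forall f\,A\to\forall g\,B$, where $A$ and $B$ are first-order formulas about the order and tuples $f,g$ of binary sequences.
\end{thm}
\begin{proof}
By Lemmas~\ref{lm-acc} and~\ref{lm-rej}, the set $\{n\mid T\vdash[\Theta]\to[\psi_n]\}$ separates two recursively inseparable sets.
\end{proof}

\section{Concluding remarks}

In this paper we showed that von Plato's atomic rule, transferred to the temporal calculus of Kamide and Negri, captures constructive reasoning with until-free formulas about binary sequences. For a weak monadic statement with free sequence variables, the decision procedure yields either a proof in EL or a topological model of IZF+DC in which the statement is not valid. By Theorem~\ref{thm-undec}, there is no such procedure for implications between these statements. It would be interesting to know which particular axioms preserve decidability. Markov's principle and the lesser limited principle of omniscience are natural first cases, and theories containing them are not covered here. The exact complexity of the logic with until, which is decidable by Theorem~\ref{thm-ws1s}, also remains to be determined.

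\end{document}
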